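\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\he}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{Ran}
\newcommand{\QED}{\hfill$\square$\par\medskip}

\title{\large\bf CONIC S-PROCEDURE AND CONSTRAINED DISSIPATIVITY\\ IN HILBERT SPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable finite-dimensional system, a frequency domain inequality on a bounded band is known to be equivalent to dissipativity on the trajectories obeying a matrix integral constraint. We give a necessary and sufficient frequency criterion for this constrained dissipativity for linear systems with a Hilbert state space and finitely many inputs. It requires no controllability, stability or spectral assumption and contains the known theorem. For single-input systems whose spectrum meets the band in a null set, it determines exactly when the classical equivalence survives. We also prove a conic S-procedure that needs no interior points. For stabilizable systems, under a nondegeneracy condition that cannot be omitted, it yields a nonstrict finite frequency KYP lemma with bounded operator multipliers and an exact penalty form of the dissipation inequality.
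\end{abstract}

{\bf Keywords.} Kalman--Yakubovich--Popov (KYP) lemma, S-procedure, finite frequency range, dissipativity, infinite-dimensional systems.

\section{Introduction}

The generalized KYP lemma \cite{IMF,IH} converts a frequency domain inequality (FDI) on an interval into a linear matrix inequality. Iwasaki, Hara and Fradkov \cite{IHF} found its meaning in the time domain. For a stable controllable system, the FDI holds if and only if a time domain inequality (TDI) holds on all trajectories that are slow in the sense of a matrix integral constraint. Fradkov \cite[Theorem 4]{F} removed the stability assumption by means of an S-procedure with conic constraints. Later work treats behaviors \cite{KKH}, several intervals \cite{PIH} and parameter-varying systems \cite{ZHBD}, always in finite dimension.

In Hilbert space the KYP lemma has been studied for frequency conditions on a whole line or circle \cite{LY,Gu4,AKP,BHK}. There the nonstrict inequality leads, in general, to unbounded solutions \cite{AKP,BHK}. We know of no Hilbert space version of the theorem of \cite{IHF,F}. The separation argument of \cite{F} does not extend, because the cone of positive trace class operators has empty interior. The same obstacle is pointed out in \cite[Remark 1]{VMR}.

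In this paper constrained dissipativity is characterized for systems with a Hilbert state space and finitely many inputs (Theorem~\ref{th:main}). The FDI has to be tested exactly on those solutions of $(sI-A)\xi=B\upsilon$ that are of bounded type outside the band and have equal limits on its two sides. In finite dimension this is the usual FDI. In infinite dimension the statement of \cite{F} is true for some systems and false for others, such as the heat equation, and the criterion separates the two cases (Corollaries~\ref{co:type} and~\ref{co:modal}). For stabilizable systems we then restore the equivalence with the usual FDI, replacing the constraint by a penalty, and obtain bounded multipliers (Theorem~\ref{th:kyp}).

Section 2 contains the S-procedure. The criterion is proved in Section 3, and the penalty form in Section 4.

The notation is as follows. Hilbert spaces are complex and separable, and $j^2=-1$. The inner product is $a^*b$, and $ab^*$ is the operator $c\mapsto a(b^*c)$. We write $\he M=(M+M^*)/2$, $\|M\|_1$ for the trace norm, and $M^+$ for the positive part of a self-adjoint $M$. The functional $\tr M^+=\max_{0\le Q\le I}\tr QM$ is subadditive. Throughout, $\varpi_1<\varpi_2$ and
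\[
\Omega=[\varpi_1,\varpi_2]=[\varpi_o-h,\varpi_o+h],\qquad
g(\omega)=(\omega-\varpi_1)(\omega-\varpi_2).
\]
For vectors or operators $x,v$ put
\[
\Gamma(x,v)=\he\big[(\varpi_1x+jv)(\varpi_2x+jv)^*\big],
\]
so that $\Gamma(x,j\omega x)=g(\omega)xx^*$. The letter $C$ denotes various constants.

\section{Conic S-procedure without interior points}

We begin with a spectral form of the constraint. For matrices, statements of this kind underlie the proofs in \cite{Ra,IMF}. We use Krein's theorem \cite{Kr}: a bounded symmetric operator defined on a subspace of a Hilbert space has a self-adjoint extension to the whole space with the same norm.

\begin{lemma}\label{le:krein}
Let $V_x,V_v:N\to X$ be bounded operators between Hilbert spaces such that $V_vV_x^*+V_xV_v^*=0$ and $\Gamma(V_x,V_v)\le0$. Then $V_v=jV_xT$ for some self-adjoint $T$ on $N$ with spectrum in $\Omega$.
\end{lemma}

{\it Proof.} For $W=-jV_v-\varpi_oV_x$ the assumptions read $WV_x^*=V_xW^*$ and $WW^*\le h^2V_xV_x^*$. Hence $V_x^*c\mapsto W^*c$ is a well-defined symmetric operator of norm at most $h$. Let $T_0$ be a self-adjoint extension with the same norm. Then $W=V_xT_0$, and $T=\varpi_oI+T_0$ is as required. \QED

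Let $\cE$ and $X$ be Hilbert spaces, let $x(\cdot),v(\cdot):\cE\to X$ be bounded linear maps, and let $F$ be a continuous Hermitian form on $\cE$. Put $\cE_s=\{e:v(e)=s\,x(e)\}$. We compare two statements.
\begin{itemize}
\item[(A)] $F(e)\le0$ for all $e\in\cE_{j\omega}$, $\omega\in\Omega$.
\item[(B)] There are bounded operators $P=P^*$ and $Q\ge0$ on $X$ such that
\[
F(e)+2\re x(e)^*Pv(e)\le\tr Q\Gamma(x(e),v(e))\quad\text{for all }e\in\cE .
\]
\end{itemize}
The following property replaces the existence of an interior point.

\begin{defn}
The pair $x(\cdot),v(\cdot)$ is \emph{spanning} if each of the three sets $j\,{\rm Int}\,\Omega$, $\{\re s<0\}$, $\{\re s>0\}$ contains finitely many distinct points $s_l$ such that $X=\sum_l x(\cE_{s_l})$.
\end{defn}

\begin{theorem}\label{th:S}
For a spanning pair, {\rm(A)} and {\rm(B)} are equivalent.
\end{theorem}

{\it Proof.} On $\cE_{j\omega}$, statement (B) gives $F(e)\le g(\omega)x(e)^*Qx(e)$, which implies (A). Conversely, assume (A). For a finite family $\be=(e_1,\dots,e_k)$ write $x_i=x(e_i)$, $v_i=v(e_i)$ and
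\begin{gather*}
F(\be)=\sum F(e_i),\qquad |\be|^2=\sum\|e_i\|^2,\\
S(\be)=\sum(v_ix_i^*+x_iv_i^*),\qquad G(\be)=\sum\Gamma(x_i,v_i).
\end{gather*}
These quantities add when families are joined, and $|F(\be)|+\|G(\be)\|_1\le C|\be|^2$.

Suppose first that $S(\be)=0$ and $G(\be)\le0$. Apply Lemma~\ref{le:krein} to the operators $\C^k\to X$ with columns $x_i$ and $v_i$, and diagonalize $T$. The corresponding unitary recombination of the $e_i$ preserves $F(\be)$ and puts each member in some $\cE_{j\omega}$ with $\omega\in\Omega$. Thus $F(\be)\le0$.

Next we construct correcting families. For each of the three sets of points, the open mapping theorem represents any $f\in X$ as $f=\sum x(e_l)$ with $e_l\in\cE_{s_l}$ and $\sum\|e_l\|^2\le C\|f\|^2$. If $s_l=j\omega_l\in j\,{\rm Int}\,\Omega$, this family has $S=0$ and $G=\sum g(\omega_l)x_lx_l^*$. By the Cauchy--Schwarz inequality, a fixed multiple of it satisfies
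\begin{equation}\label{corr1}
S(\be)=0,\qquad G(\be)\le-ff^*,\qquad|\be|^2\le C\|f\|^2 .
\end{equation}
If $\re s_l<0$, put $e(t)=\sum\exp(s_lt)e_l$ for $t\ge0$. Then $y(t)=x(e(t))$ satisfies $\dot y=v(e(t))$ and $\int_0^\infty(\dot yy^*+y\dot y^*)\,dt=-ff^*$. Expand $e(t)$ in an $L_2$-orthonormal basis of the span of the scalar exponentials, and take the family of its coefficients. For $\re s_l>0$ do the same on $t\le0$. This gives, for either sign, a family with
\begin{equation}\label{corr2}
S(\be)=\pm ff^*,\qquad|\be|^2\le C\|f\|^2 .
\end{equation}

Now let $\be$ be arbitrary. The spectral decomposition of $S(\be)$ and (\ref{corr2}) give a family $\be'$ with $S(\be')=-S(\be)$ and $|\be'|^2\le C\|S(\be)\|_1$. In the same way (\ref{corr1}) gives $\be''$ with $S(\be'')=0$,
\[
G(\be'')\le-(G(\be)+G(\be'))^+,\qquad
|\be''|^2\le C\big(\tr G(\be)^++|\be'|^2\big).
\]
The union of the three families has $S=0$ and $G\le0$, hence $F\le0$. Therefore, with a constant $C_*$ independent of $\be$,
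\begin{equation}\label{pen}
F(\be)\le C_*\big(\|S(\be)\|_1+\tr G(\be)^+\big)
=\max_{(P,Q)\in\mathcal B}\tr\big(QG(\be)-PS(\be)\big),
\end{equation}
where $\mathcal B=\{(P,Q):-C_*I\le P\le C_*I,\ 0\le Q\le C_*I\}$.

The set $\mathcal B$ is convex and compact in the weak operator topology, and the last trace is continuous in $(P,Q)$. Apply (\ref{pen}) to the families $(\sqrt{t_i}\,e_i)$ with $t_i\ge0$, $\sum t_i=1$. By the minimax theorem, one pair in $\mathcal B$ satisfies the inequality in (B) for $e_1,\dots,e_k$ simultaneously. By compactness, one pair satisfies it for all $e\in\cE$. \QED

\section{Constrained dissipativity}

Let $X\subset Y$ be Hilbert spaces with continuous embedding, and let $A:X\to Y$ and $B:\C^m\to Y$ be bounded. Consider the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0,\qquad x(0)=0 .
\end{equation}
Unbounded generators and boundary control are included by taking for $Y$ the extrapolation space $X_{-1}$. We do not assume, however, that $A$ generates a semigroup. Let $\Pi$ be a bounded self-adjoint operator on $Z=X\times\C^m$.

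A \emph{trajectory} is a solution $z=(x,u)$ of (\ref{sys}) with $x,\dot x\in L_2([0,\infty);X)$ and $u\in L_2([0,\infty);\C^m)$. Put
\[
J(z)=\int_0^\infty z^*\Pi z\,dt,\qquad G(z)=\int_0^\infty\Gamma(x,\dot x)\,dt .
\]
The trajectory is \emph{slow} if $G(z)\le0$. For $\Omega=[-\varpi,\varpi]$ this means $\int\dot x\dot x^*dt\le\varpi^2\int xx^*dt$. Constrained dissipativity is the property
\begin{equation}\label{tdi}
J(z)\le0\quad\text{for all slow trajectories }z .
\end{equation}
A point $s$ is \emph{regular} for $A$ if $sI-A:X\to Y$ is bijective. On the open set of regular points put $R(s)=(sI-A)^{-1}B$. The usual FDI is
\begin{equation}\label{fdi}
\begin{bmatrix}R(j\omega)\\ I\end{bmatrix}^*\Pi
\begin{bmatrix}R(j\omega)\\ I\end{bmatrix}\le0
\quad\text{for all }\omega\in\Omega\text{ with }j\omega\text{ regular}.
\end{equation}
We first recall the result to be extended.

\begin{theorem}[\cite{F}]\label{th:F}
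If $X=Y=\C^n$ and $(A,B)$ is controllable, then {\rm(\ref{tdi})} and {\rm(\ref{fdi})} are equivalent.
\end{theorem}

Let $\cD=(\C\cup\{\infty\})\setminus j\Omega$. We identify $\cD$ with the unit disc by
\begin{equation}\label{jou}
s=j\varpi_o+\frac{jh}2\Big(q+\frac1q\Big),\qquad|q|<1 .
\end{equation}
A Hilbert space valued meromorphic function $\zeta$ on $\cD$ is of \emph{bounded type} if $\zeta=f/d$, where $f$ and $d$ are bounded and analytic and $d\not\equiv0$ is scalar. By Fatou's theorem the limits $\zeta_\pm(\omega)=\lim_{\eta\downarrow0}\zeta(j\omega\pm\eta)$ then exist for almost all real $\omega$. Let $\cN(\Omega)$ be the class of functions of bounded type with $\zeta_+=\zeta_-$ a.e.\ on $\Omega$, and denote the common value by $\zeta(j\omega)$. This matching condition is pseudocontinuation in the sense of \cite{DSS}.

\begin{defn}
A \emph{mode} of {\rm(\ref{sys})} is a $Z$-valued function $\zeta=(\xi,\upsilon)\in\cN(\Omega)$ such that $(sI-A)\xi(s)\equiv B\upsilon(s)$.
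\end{defn}

The main result of the paper is the following.

\begin{theorem}\label{th:main}
For any $A$, $B$, $\Pi$ as above, the following are equivalent.
\begin{itemize}
\item[(i)] Every mode satisfies $\zeta(j\omega)^*\Pi\zeta(j\omega)\le0$ for almost all $\omega\in\Omega$.
\item[(ii)] $J(z)\le0$ for all slow trajectories $z$.
\end{itemize}
In particular, a nonzero slow trajectory exists if and only if a nonzero mode exists.
\end{theorem}

We say that $R$ is of bounded type if it agrees, at the regular points in $\cD$, with a function of bounded type.

\begin{coro}\label{co:type}
Let $j\omega$ be regular for almost all $\omega\in\Omega$.
\begin{itemize}
\item[(a)] {\rm(\ref{fdi})} implies {\rm(\ref{tdi})}.
\item[(b)] If $R$ is of bounded type, then {\rm(\ref{fdi})} and {\rm(\ref{tdi})} are equivalent for every $\Pi$.
\item[(c)] If $m=1$ and $R$ is not of bounded type, then the only slow trajectory is zero, and the equivalence fails for $\Pi=I$.
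\end{itemize}
\end{coro}

Rational functions are of bounded type, so (b) contains Theorem~\ref{th:F}, without controllability. For diagonal systems the condition can be read off from the eigenvalues.

\begin{coro}\label{co:modal}
Let $X=\ell_2$, $m=1$ and $\dot x_k=\lambda_kx_k+b_ku$, where $b_k\ne0$ and $\sum|b_k|<\infty$. Suppose that the $\lambda_k\notin j\Omega$ are distinct and that their closure meets $j\Omega$ in a set of length zero. Let $q_k$ correspond to $\lambda_k$ under {\rm(\ref{jou})}. Then {\rm(\ref{fdi})} and {\rm(\ref{tdi})} are equivalent for every $\Pi$ if and only if
\begin{equation}\label{bl}
\sum_k(1-|q_k|)<\infty .
\end{equation}
\end{coro}

Here $Y$ is $\ell_2$ with the weights $(1+|\lambda_k|^2)^{-1}$. For instance, if $\Omega=[-1,1]$ and $\lambda_k=-k^{-\alpha}$ with $\alpha>0$, the equivalence holds exactly when $\alpha>1$. The necessity of (\ref{bl}) does not use the summability of $b_k$. Hence the heat equation on $(0,1)$ with Dirichlet control at one end, for which $\lambda_k=-\pi^2k^2$ and $q_k\to0$, has no nonzero slow trajectory.

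The proofs use three classical facts about a Hilbert space valued measure $\mu$ of finite total variation $\|\mu\|$. Below, $|\cdot|$ applied to a set is Lebesgue measure.
\begin{itemize}
\item[(C1)] On the unit circle, the Cauchy integral $\int(1-\bar\sigma q)^{-1}d\mu(\sigma)$ belongs to the Hardy class $H^{1/2}$. Functions of this class are of bounded type.
\item[(C2)] On the line, let $H_\mu(\omega)=\lim_{\eta\downarrow0}\int(\omega-j\eta-\tau)^{-1}d\mu(\tau)$. Then $|\{\|H_\mu\|>y\}|\le C_0\|\mu\|/y$ for all $y>0$, with an absolute constant $C_0$.
\item[(C3)] If $\mu$ is scalar, positive and singular, then $H_\mu$ is real a.e.\ and $|\{\pm H_\mu>y\}|=\|\mu\|/y$ for either sign.
\end{itemize}
For the scalar statements see \cite{CMR} and \cite[Section 1]{PSZ}; (C3) is Boole's formula. The vector form of (C1) follows from the scalar one by Khintchine's inequality. The vector form of (C2) is in \cite[Ch.~II, \S5]{St} for integrable densities and passes to measures by Poisson smoothing.

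We shall also use, for $|a|\le1$, the identity
\begin{equation}\label{ker}
\frac1{(1-aq)(1-\bar aq)}=\frac{k_a(q)}{1-|a|^2q^2},\qquad
k_a(q)=\frac1{1-aq}+\frac1{1-\bar aq}-1 .
\end{equation}
By Poisson's formula, $k_a$ is the Cauchy integral of a measure of variation at most $3$.

The next lemma adapts to vector measures a localization argument of the kind used in \cite[Section 4]{PSZ}.

\begin{lemma}\label{le:cauchy}
Let $\nu$ be a finite positive singular measure on $\Omega$, let $f\in L_1(\nu;Z)$, and let $\zeta(s)=\int(s-j\tau)^{-1}f(\tau)\,d\nu(\tau)$. Then $\zeta\in\cN(\Omega)$. If $\zeta(j\omega)^*\Pi\zeta(j\omega)\le0$ for Lebesgue almost all $\omega\in\Omega$, then $f^*\Pi f\le0$ holds $\nu$-a.e.
\end{lemma}

{\it Proof.} For $\tau=\varpi_o+h\cos\theta$ and $a=\exp(j\theta)$, formulas (\ref{jou}) and (\ref{ker}) give
\[
\frac1{s-j\tau}=\frac{2q\,k_a(q)}{jh(1-q^2)} .
\]
So $\zeta$ is of bounded type by (C1). The difference $\zeta(j\omega+\eta)-\zeta(j\omega-\eta)$ is $2\pi$ times the Poisson integral of $f\,d\nu$. It tends to zero a.e., because $\|f\|\,d\nu$ is singular. Thus $\zeta\in\cN(\Omega)$.

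Suppose that $f^*\Pi f>0$ on a set of positive $\nu$-measure. Choose in this set a Lebesgue point $\tau_0$ of $f$ with respect to $\nu$, and put $f_0=f(\tau_0)$. Take $\rho>0$ such that $p^*\Pi p>0$ whenever $\|p-f_0\|\le2\rho$, and take $0<\delta<\rho/(2C_0)$. There is a closed interval $\Delta$ centered at $\tau_0$, containing at most one end of $\Omega$, such that
\[
\nu(\Delta)>0,\qquad\int_\Delta\|f-f_0\|\,d\nu\le\delta\nu(\Delta).
\]
Assume $\varpi_2\notin\Delta$; the other case is symmetric and uses the other sign in (C3). Choose an open interval $\Delta'\supset\Delta$ with $\nu(\Delta'\setminus\Delta)\le\delta\nu(\Delta)$. With $\nu_0=\nu|_\Delta$ we can write
\[
f\,d\nu=f_0\,d\nu_0+d\mu'+d\mu'',
\]
where $\|\mu'\|\le(2+\epsilon)\delta\nu(\Delta)$ and $\mu''$ is carried by $\R\setminus\Delta'$. Here we may take $\epsilon=0$, after shrinking $\Delta'$ so that also $\int_{\Delta'\setminus\Delta}\|f\|\,d\nu\le\delta\nu(\Delta)$. Accordingly, $j\zeta(j\omega)=H_{\nu_0}f_0+H_{\mu'}+H_{\mu''}$ a.e.

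By (C3), the set $U_y=\{H_{\nu_0}>y\}$ has measure $\nu(\Delta)/y$. It has no points to the left of $\varpi_1$, where $H_{\nu_0}<0$, and it lies within distance $\nu(\Delta)/y$ of $\Delta$. For large $y$ it is therefore contained in $\Omega$ and in a fixed compact subset of $\Delta'$, on which $\|H_{\mu''}\|\le\rho y$. By (C2),
\[
|\{\|H_{\mu'}\|>\rho y\}|\le\frac{2C_0\delta\nu(\Delta)}{\rho y}<|U_y| .
\]
Hence $\|j\zeta(j\omega)/H_{\nu_0}(\omega)-f_0\|\le2\rho$ on a subset of $\Omega$ of positive Lebesgue measure. There $\zeta^*\Pi\zeta>0$, a contradiction. \QED

{\it Proof of Theorem~\ref{th:main}.} (i)$\Rightarrow$(ii). Let $z$ be a slow trajectory, extended by zero to $t<0$. We regard $L_2[0,\infty)$ as a subspace of $L_2(\R)$.

{\it Step 1: an operator with spectrum in the band.} Define Hilbert--Schmidt operators on the scalar space $L_2(\R)$ by
\[
V\varphi=(V_x\varphi,V_u\varphi)=\int z\varphi\,dt,\qquad
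V_v\varphi=\int\dot x\varphi\,dt .
\]
Then $V_v=AV_x+BV_u$ and $J(z)=\tr V^*\Pi V$. Let $M$ be the closure of $\ran V_x^*$, and put
\[
N=M+\ran V_u^*\subset L_2[0,\infty),\qquad E=N\ominus M .
\]
The space $N$ is closed and $\dim E\le m$. The operators $V_x$ and $V_u$ vanish on $N^\perp$, hence so does $V_v$, and we restrict all three to $N$. We have
\[
V_vV_x^*+V_xV_v^*=\int\frac d{dt}(xx^*)\,dt=0,\qquad\Gamma(V_x,V_v)=G(z)\le0 .
\]
Lemma~\ref{le:krein} gives a self-adjoint $T$ on $N$ with spectrum in $\Omega$ and $V_v=jV_xT$.

Let $D=j\,d/dt$ be the self-adjoint differentiation operator on $L_2(\R)$, so that $\exp(j\tau D)$ is the right shift by $\tau$. Since $x(0)=0$, the function $V_x^*c=x(\cdot)^*c$ lies in the domain of $D$, and $DV_x^*c=jV_v^*c=TV_x^*c$. As $D$ is closed and $T$ is bounded, $M$ lies in the domain of $D$ and
\begin{equation}\label{DT}
D\varphi=T\varphi\quad\text{for all }\varphi\in M .
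\end{equation}

{\it Step 2: the spectrum of $T$ is singular.} We use Pearson's theorem \cite{Pe}, \cite[Theorem XI.7]{RS} in the following form. Let $D$ and $T$ be self-adjoint, with $T$ bounded. Let $W$ be a bounded operator with range in the domain of $D$ such that $DW-WT$ is of trace class. Then
\[
\psi_\tau=\exp(j\tau D)\,W\exp(-j\tau T)\varphi
\]
converges in norm as $\tau\to+\infty$ for every $\varphi$ in the absolutely continuous subspace of $T$.

Take for $W:N\to L_2(\R)$ the orthogonal projection onto $M$. By (\ref{DT}), $DW-WT=TW-WT$, which has finite rank because $I-W$ has finite rank on $N$. The function $\psi_\tau$ vanishes on $(-\infty,\tau)$, so its limit is zero. On the other hand, $\exp(-j\tau T)\varphi\to0$ weakly by the Riemann--Lebesgue lemma, and therefore $\|\psi_\tau\|\to\|\varphi\|$. Thus $\varphi=0$, and $T$ has no absolutely continuous part.

{\it Step 3: $E$ is cyclic for $T$.} Let $\varphi\in N$ be orthogonal to $T^kE$ for all $k\ge0$. Then $\psi(\tau)=\exp(j\tau T)\varphi$ lies in $M$ for all real $\tau$, and $\psi'=jD\psi$ by (\ref{DT}). Hence $\psi(\tau)=\exp(j\tau D)\varphi$. All shifts of $\varphi$ thus belong to $L_2[0,\infty)$, and $\varphi=0$.

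{\it Step 4: conclusion.} By the spectral theorem and Step 2, $N=\int^\oplus_\Omega N(\tau)\,d\nu(\tau)$, where $\nu$ is finite and singular and $T$ is multiplication by $\tau$. The Hilbert--Schmidt operator $V$ has the form $V\varphi=\int V(\tau)\varphi(\tau)\,d\nu$ with $\int\tr V(\tau)^*V(\tau)\,d\nu<\infty$. For $e\in E$ put
\[
\zeta_e(s)=V(sI-jT)^{-1}e=\int\frac{V(\tau)e(\tau)}{s-j\tau}\,d\nu(\tau).
\]
By Lemma~\ref{le:cauchy}, $\zeta_e\in\cN(\Omega)$. Moreover,
\[
(sI-A)V_x-BV_u=sV_x-V_v=V_x(sI-jT),\qquad V_xe=0 .
\]
So $\zeta_e$ is a mode. By (i) and Lemma~\ref{le:cauchy},
\begin{equation}\label{fib}
e(\tau)^*V(\tau)^*\Pi V(\tau)e(\tau)\le0\quad\nu\text{-a.e.}
\end{equation}
Let $e_1,\dots,e_r$ be a basis of $E$. By Step 3, the vectors $e_i(\tau)$ span $N(\tau)$ for $\nu$-almost all $\tau$. Apply (\ref{fib}) to the countably many combinations of the $e_i$ with coefficients in $\mathbb Q+j\mathbb Q$. This gives $V(\tau)^*\Pi V(\tau)\le0$ $\nu$-a.e., and
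\[
J(z)=\int\tr V(\tau)^*\Pi V(\tau)\,d\nu\le0 .
\]

(ii)$\Rightarrow$(i). Let $\zeta=f/d$ be a mode, with $f=(f_x,f_u)$. Multiplying $f$ and $d$ by $\overline{d(-\bar s)}$, we may assume $|d_+|=|d_-|$ on $\Omega$. For any $c\in X$, the bounded analytic function $\varphi=c^*f_x$ then has $|\varphi_+|=|\varphi_-|$ a.e.\ on $\Omega$.

On the circle $q=\exp(j\theta)$ we have $|1-q^2|=2|\sin\theta|$, $|g|=h^2\sin^2\theta$ and $|d\omega|=h|\sin\theta\,d\theta|$. Hence
\[
\|(1-q^2)^2\varphi\|_{H^2}^2\le C_1\int_\Omega|g|\,|\varphi_+|^2d\omega,\qquad C_1=\frac{16}{\pi h^3}.
\]
For real $\omega\notin\Omega$, the point $j\omega$ corresponds to some $q_\omega\in(-1,1)$. The pointwise estimate in $H^2$ gives
\begin{equation}\label{off}
(1-q_\omega^2)^5|\varphi(j\omega)|^2\le C_1\int_\Omega|g|\,|\varphi_+|^2d\tau .
\end{equation}
Choose $\kappa>0$ with $\kappa C_1\int_{\R\setminus\Omega}g(\omega)(1+\omega^2)^{-2}d\omega\le1$. For a measurable $\Delta\subset\Omega$ and $y>0$ put
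\[
w(\omega)=\begin{cases}1+y\,1_\Delta(\omega),&\omega\in\Omega,\\
\kappa(1-q_\omega^2)^5(1+\omega^2)^{-2},&\omega\notin\Omega.\end{cases}
\]
Near the ends of $\Omega$, $1-q_\omega^2$ is comparable to ${\rm dist}(\omega,\Omega)^{1/2}$, and it tends to $1$ at infinity. So $(1+\omega^2)^{-1}\log w$ and $(1+\omega^2)w$ are integrable. Let $a$ be the outer function in $\re s>0$ with $|a(j\omega)|^2=w(\omega)$. Then $af$ and $saf$ belong to $H^2$ of this half-plane. By the Paley--Wiener theorem and the identity $(sI-A)f_x=Bf_u$, the function $af$ is the Laplace transform of a trajectory $z$.

By Parseval's identity, (\ref{off}) and the choice of $\kappa$,
\[
2\pi\,c^*G(z)c=\int_\R g\,w\,|\varphi_+|^2d\omega\le0\quad\text{for all }c\in X .
\]
Thus $z$ is slow, and (ii) gives $\int_\R w\,f_+^*\Pi f_+\,d\omega\le0$. Dividing by $y$ and letting $y\to\infty$, we obtain $\int_\Delta f_+^*\Pi f_+\,d\omega\le0$. Since $\Delta$ is arbitrary and $d_+\ne0$ a.e., (i) follows.

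For the last assertion take $\Pi=I$, and recall that a nonzero function of bounded type has nonzero boundary values. \QED

{\it Proof of Corollary~\ref{co:type}.} (a) The boundary values of a mode satisfy $\xi(j\omega)=R(j\omega)\upsilon(j\omega)$ a.e. Hence (\ref{fdi}) implies (i).

(b) The extension of $R$ satisfies $(sI-A)R(s)=B$ by analytic continuation, and its two boundary values agree at the regular points of $j\Omega$. So $(R(s)u,u)$ is a mode for each $u\in\C^m$. Then (i) gives (\ref{fdi}) almost everywhere, and by continuity at all regular points.

(c) For a nonzero mode we have $\xi=R\upsilon$ on the nonempty open set of regular points in $\cD$. Thus $\upsilon\not\equiv0$, and $R=\xi/\upsilon$ would be of bounded type. So there is no nonzero mode and no nonzero slow trajectory. For $\Pi=I$, (\ref{tdi}) then holds and (\ref{fdi}) fails. \QED

{\it Proof of Corollary~\ref{co:modal}.} We must show that $R(s)=(b_k/(s-\lambda_k))_k$ is of bounded type exactly under (\ref{bl}). If $R=f/d$, then $d$ vanishes at every $\lambda_k$, and Blaschke's condition (\ref{bl}) follows.

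Conversely, assume (\ref{bl}) and let $\beta$ be the Blaschke product with zeros $q_k$. We have
\[
\frac1{s-\lambda_k}=\frac{2qq_k}{jh(q_k-q)(1-q_kq)},\qquad
\frac{|\beta(q)|}{|q_k-q|}\le\frac1{|1-\bar q_kq|}.
\]
Together with (\ref{ker}) and $|1-q^2|\le2\big|1-|q_k|^2q^2\big|$, this shows that $(1-q^2)\beta R$ is analytic in the disc and
\[
\|(1-q^2)\beta R\|\le\frac4h\,\big\|(b_k\,k_{q_k}(q))_k\big\| .
\]
The vector on the right is the Cauchy integral of an $\ell_2$-valued measure of variation at most $3\sum|b_k|$. By (C1), $(1-q^2)\beta R\in H^{1/2}$, so $R$ is of bounded type. \QED

\section{Exact penalty and operator multipliers}

By Corollary~\ref{co:type}, a distributed system may have too few slow trajectories to detect a violation of the FDI. We now admit all trajectories and charge each of them for its violation of the constraint.

Suppose that for some bounded $K:X\to\C^m$ all points of $j\Omega$ are regular for $A+BK$. Put
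\[
R_K(s)=(sI-A-BK)^{-1}B,\qquad
\Theta(s)=\begin{bmatrix}R_K(s)\\ I+KR_K(s)\end{bmatrix},
\]
and $\Phi(\omega)=\Theta(j\omega)^*\Pi\Theta(j\omega)$. The range of $\Theta(s)$ is the set of solutions $(x,u)$ of $sx=Ax+Bu$. So $\Phi(\omega)$ is congruent to the matrix in (\ref{fdi}) whenever the latter is defined.

Let $X_c$ be the closed span of the spaces $R_K(j\omega)\C^m$, $\omega\in\Omega$. The equality $X_c=X$, which we do not assume, is the frequency form of approximate controllability. We call $K$ \emph{stabilizing} if all points with $\re s\ge0$ are regular for $A+BK$ and $\|R_K(s)\|\le C|1+s|^n$ there, for some integer $n\ge0$. For example, $K=0$ is stabilizing, with $n=1$, if $A$ generates an exponentially stable semigroup and $Y=X_{-1}$. This covers the heat equation above.

\begin{theorem}\label{th:kyp}
Let $\det\Phi(\omega)\ne0$ for at least one $\omega\in\Omega$. Then the following are equivalent.
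\begin{itemize}
\item[(i)] $\Phi(\omega)\le0$ for all $\omega\in\Omega$.
\item[(ii)] There are bounded operators $P=P^*$ and $Q\ge0$ on $X$ such that
\begin{equation}\label{lmi}
\begin{bmatrix}v\\ x\end{bmatrix}^*
\begin{bmatrix}-Q&P+j\varpi_oQ\\ P-j\varpi_oQ&-\varpi_1\varpi_2Q\end{bmatrix}
\begin{bmatrix}v\\ x\end{bmatrix}
+\begin{bmatrix}x\\ u\end{bmatrix}^*\Pi\begin{bmatrix}x\\ u\end{bmatrix}\le0
\end{equation}
for all $x,v\in X_c$ and $u\in\C^m$ with $v=Ax+Bu$.
\end{itemize}
If $K$ is stabilizing, they are also equivalent to
\begin{itemize}
\item[(iii)] There is a constant $C\ge0$ such that $J(z)\le C\tr G(z)^+$ for all trajectories.
\end{itemize}
\end{theorem}

{\it Proof.} Taking $u-Kx$ as the new input, we may assume $K=0$. The first term in (\ref{lmi}) equals $2\re x^*Pv-\tr Q\Gamma(x,v)$. Substituting $x=R(j\omega)u$ and $v=j\omega x$ shows that (ii) implies (i).

(i)$\Rightarrow$(ii). We relax the state equation to finitely many scalar equations and apply Theorem~\ref{th:S}. The function $\det\Phi$ is real analytic near $\Omega$ and not identically zero. Let $p$ be the monic polynomial whose zeros are those of $\det\Phi$ in $\Omega$, with multiplicities. The least eigenvalue of $-\Phi$ is at least $|\det\Phi|/\max_\Omega\|\Phi\|^{m-1}$. Hence $-\Phi\ge c\,|p|^2I$ on $\Omega$ for some $c>0$.

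Put $\Lambda(\omega)r=((j\omega I-A)^{-1}r,0)$ and $\Psi(\omega)=\Theta(j\omega)^*\Pi\Lambda(\omega):Y\to\C^m$. Let $Y_1$ be the set of $r\in Y$ for which $\Psi(\cdot)r$ vanishes at each zero of $p$ to at least the same order as $p$. It is a closed subspace of finite codimension. By Taylor's formula,
\[
\|\Psi(\omega)r\|\le C|p(\omega)|\,\|r\|\qquad(r\in Y_1,\ \omega\in\Omega).
\]
Let $z=(x,u)$, $\omega\in\Omega$ and $r=j\omega x-Ax-Bu$. Then $z=\Theta(j\omega)u+\Lambda(\omega)r$. If $r\in Y_1$, it follows that
\begin{equation}\label{res}
z^*\Pi z\le-c\,|p|^2\|u\|^2+2C|p|\,\|u\|\,\|r\|+C\|r\|^2\le\kappa\|r\|^2,
\end{equation}
with $\kappa$ independent of $z$ and $\omega$. Define
\begin{gather*}
\cE=\{(v,x,u)\in X_c\times X_c\times\C^m:\ v-Ax-Bu\in Y_1\},\\
F(v,x,u)=z^*\Pi z-\kappa\|v-Ax-Bu\|_Y^2 .
\end{gather*}
By (\ref{res}), statement (A) holds for the coordinate maps $x,v:\cE\to X_c$.

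It remains to check that this pair is spanning. Let $O$ be a connected open neighborhood of $j\Omega$ consisting of regular points, and let $\Sigma$ be its intersection with any of the three sets in Definition 1. By the identity theorem, the closed span of $R(s)\C^m$, $s\in\Sigma$, is $X_c$. In particular, $R(s)\C^m\subset x(\cE_s)$ for $s\in\Sigma$. Fix $s_1\in\Sigma$. The space $x(\cE_{s_1})$ contains
\[
X_1=\{x\in X_c:(s_1I-A)x\in Y_1\},
\]
which is closed and of finite codimension in $X_c$. The images of the spaces $R(s)\C^m$, $s\in\Sigma$, span a dense subspace of the finite-dimensional space $X_c/X_1$. So finitely many of them span it, and the pair is spanning.

Theorem~\ref{th:S} gives $P$ and $Q$ on $X_c$. Extend them by zero and restrict (B) to $v=Ax+Bu$ to obtain (ii).

(ii)$\Rightarrow$(iii). The Laplace transform of a trajectory satisfies $\hat x=R\hat u$ in $\re s>0$. There $R(s)\C^m\subset X_c$ by the identity theorem. Thus $x$ and $\dot x$ take values in $X_c$. Integrating (\ref{lmi}) and using $x(0)=x(\infty)=0$, we get
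\[
J(z)\le\tr QG(z)\le\|Q\|\tr G(z)^+ .
\]

(iii)$\Rightarrow$(i). Fix $u_0\in\C^m$ and an interval $\Delta\subset\Omega$. Let $a$ be the outer function with $|a(j\omega)|^2=1_\Delta+\varepsilon(1+\omega^2)^{-n-2}$. Then $a\Theta u_0$ is the Laplace transform of a trajectory $z_\varepsilon$. As $\varepsilon\downarrow0$, Parseval's identity and $g\le0$ on $\Delta$ give
\[
2\pi J(z_\varepsilon)=\int_\Delta u_0^*\Phi u_0\,d\omega+O(\varepsilon),\qquad
\tr G(z_\varepsilon)^+=O(\varepsilon).
\]
Hence the integral is nonpositive, and (i) follows by continuity. \QED

{\it Remark.} Let $K$ be stabilizing and drop the assumption on $\det\Phi$. The last part of the proof does not use that assumption, and under (i) the theorem applies to $\Pi-\varepsilon I$. So (i) holds if and only if for each $\varepsilon>0$ there is $C_\varepsilon$ such that $J(z)\le\varepsilon\|z\|_{L_2}^2+C_\varepsilon\tr G(z)^+$ for all trajectories.

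\medskip
The finite-dimensional lemma of \cite{IH} needs no assumption on $\det\Phi$. In Theorem~\ref{th:kyp} it cannot be omitted, even for bounded, exponentially stable $A$ and $X_c=X$.

\medskip
{\bf Example 1.} Let $\Omega=[-1,1]$, $X=Y=L_2(1,2)^2$, $m=2$ and
\[
\dot x_i(\lambda)=-\lambda x_i(\lambda)+u_i,\qquad1<\lambda<2,\quad i=1,2 .
\]
Here $X_c=X$, because the Cauchy transform is injective. To each function $\varphi(s)=\varphi(\infty)+\int_1^2c(\lambda)(s+\lambda)^{-1}d\lambda$ with $c\in L_2$ correspond the bounded functionals $\ell_i[\varphi]=\varphi(\infty)u_i+\int cx_i\,d\lambda$ on $Z$. Let $\gamma(s)=\int_1^2(s+\lambda)^{-1}d\lambda$. The functions $\gamma$, $s\gamma$ and $(s^2+1)\gamma^2$ are of this form by Cauchy's formula: they are analytic off $[-2,-1]$, including at infinity, and their only unbounded behavior is logarithmic, at the ends of the cut. Define
\[
z^*\Pi z=\sum_{i=1}^2\big(|\ell_i[s\gamma]|^2-|\ell_i[\gamma]|^2\big)
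-2\re\bar u_2\,\ell_1[(s^2+1)\gamma^2].
\]
Then $u^*\Phi(\omega)u=(\omega^2-1)|\gamma(j\omega)u_1+\gamma(-j\omega)u_2|^2$, so (i) holds.

Suppose that (ii) holds. Then $\Phi\le(\omega^2-1)R^*QR$ for all real $\omega$. For $|\omega|<1$ and $u=(\gamma(-j\omega),-\gamma(j\omega))$ this forces $QR(j\omega)u=0$. Take $(c_1,c_2)\in\ran Q$ and put $\varphi_i(s)=\int\bar c_i(\lambda)(s+\lambda)^{-1}d\lambda$. By analytic continuation,
\[
\varphi_1(s)\gamma(-s)=\varphi_2(s)\gamma(s)\quad\text{off }[-2,-1]\cup[1,2].
\]
The function $\gamma(-s)$ has a nonzero jump across $(1,2)$, where the other three functions are analytic. Hence $\varphi_1\equiv0$, and then $\varphi_2\equiv0$. So $Q=0$ and $\Phi\le0$ on the whole axis, which is false.

\section{Conclusions}

Constrained dissipativity has an exact frequency description for every system (\ref{sys}): it is the FDI restricted to the modes. What makes the theorem of \cite{IHF,F} true is that the input-to-state transfer function is of bounded type outside the band. Finite dimension is one way to ensure this. For stabilizable systems lacking this property, a nondegenerate FDI still has an exact time domain meaning, with the constraint replaced by a trace penalty, and it is certified by bounded operators $P$ and $Q$.

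The proofs use the boundedness of the band and the finiteness of the number of inputs. Unbounded bands and infinite-dimensional input spaces are not covered.

\end{document}
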